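# A SHORT PROOF OF SUBLINEAR ESTIMATION OF ADDITIVE INTERPRETABILITY UNDER SHAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The additive interpretability of a prediction is the largest fraction of local output variance that an additive explanation can capture. Anonymous (2027) showed that, under Shapley sampling of $d$ features, it can be estimated from $O(\sqrt d\log d)$ model evaluations. That proof combines a learnability theorem of Kong and Valiant with an exact fourth-moment calculation for sampling without replacement. We give a short, self-contained proof that uses neither. A beta integral makes the features independent, and one application of Bessel's inequality then controls the variance of the estimator. We obtain the original error bound for the same estimator, with absolute constants for every output kurtosis and a better dependence on the failure probability.

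## 1 INTRODUCTION

SHAP (Lundberg & Lee (2017)) summarizes a model near an input by one number per feature. Such a summary is faithful only if the model responds almost additively when features are removed. Anonymous (2027) measures this property by the best coefficient of determination $R^2_{\max}$ of an additive fit. The main theorem of that paper bounds the error of a pairwise estimator of $R^2_{\max}$, computed from $n$ Shapley coalitions, by

$$O\left(\log d\,\frac{\sqrt{d+n}}{\tau n}+\sqrt{\frac{\kappa}{n\tau}}\right)\tag{1}$$

with probability at least $1-\tau$. Here $\kappa$ bounds the kurtosis of the model output.

The difficulty is that the coordinates of a Shapley coalition are strongly dependent. The original proof handles this by conditioning on the coalition size and expanding the fourth power of a linear form. It sorts the indices into five coincidence patterns, reduces each to power sums, and averages the resulting inclusion probabilities over sizes. The outcome is then passed to a theorem of Kong & Valiant (2018). This raises a question: *does the guarantee require computing fourth moments of the coalition distribution at all?*

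In this work, we show that it does not. The variance of the estimator is governed by one matrix, the second moment of the whitened coalition weighted by the squared output. Apart from a single direction, this matrix comes from averaging over product measures. Under each product measure, the off-diagonal entries are coefficients of the squared output in an orthonormal system, so Bessel's inequality bounds them all at once.

## 2 RELATED WORK

Our argument draws on two bodies of work. One supplies the estimator, and the other relates Shapley weights to independent features.

### 2.1 Pairwise Estimators of Explained Variance

Dicker (2014) estimates explained variance from sublinearly many samples in Gaussian linear models. Kong & Valiant (2018) allow arbitrary targets under two fourth-moment conditions. Anonymous (2027) verifies these conditions for Shapley sampling, which gives the only earlier proof of (1) that we know. We take from that paper the problem, the estimator, the separate treatment of the all-ones direction, and the use of Chebyshev's inequality for the denominator.

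Our variance formula is the classical decomposition of a U-statistic (Hoeffding (1948)). Balcan et al. (2012) use a similar pairwise statistic to test halfspaces, and bound its conditional mean by an orthogonal expansion. Their inputs are Gaussian and their labels are Boolean.

### 2.2 Shapley Weights and Product Measures

Writing Shapley weights as beta integrals goes back to Owen (1972). Marichal & Mathonet (2011) relate Shapley indices to least-squares fits under product measures. The orthonormal system we use is the standard biased Fourier basis (O'Donnell (2014), Section 8.4). The second moments of the Shapley distribution were computed by Covert & Lee (2021), and Musco & Witter (2025) show that they are isotropic on the sum-zero subspace. We rederive what we need of these facts. Our contribution is to combine Owen's integral with Bessel's inequality for the squared output.

## 3 ADDITIVE INTERPRETABILITY UNDER SHAPLEY SAMPLING

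Let $d\ge3$; for $d=2$ the coalition covariance is singular and the estimator is undefined. Write $H=\sum_{k=1}^{d-1}1/k$, so that $1\le H\le2\log d$. The normalized Shapley distribution gives a coalition $z\in\{0,1\}^d$ of size $s=|z|\in\{1,\dots,d-1\}$ the probability

$$p(z)=\frac{d}{2H}\cdot\frac1{\binom ds\,s(d-s)}.$$

Expectations without a subscript refer to $p$. This distribution is invariant under permutations and complementation, so $\mathbb E[z]=\frac12\mathbf 1$. Let $y(z)$ be the model output on coalition $z$, and assume $V=\mathrm{Var}[y]>0$.

**Definition 1** (Additive interpretability; Anonymous (2027))**.**

$$R^2_{\max}=1-\frac1V\min_{\theta_0,\theta}\mathbb E\left[(y-\theta_0-\theta^\top z)^2\right].$$

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order.

## 4 BOUNDING THE ESTIMATION ERROR

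We first recall the estimator and reduce its error to a matrix inequality. We then give that inequality for Shapley sampling and deduce the theorem. Appendix A contains the proofs in full.

### 4.1 Writing Additive Interpretability as a Squared Norm

The covariance $\Sigma$ of $z$ is invertible (Appendix A.2). Set

$$q=\Sigma^{-1/2}\left(z-\tfrac12\mathbf 1\right),\qquad \tilde y=y-\mathbb E[y],\qquad r=\tilde y/\sqrt V,\qquad m=\mathbb E[rq].$$

Throughout, $\kappa$ is any number with $\mathbb E[r^4]\le\kappa$. In particular $\kappa\ge1$. The coordinates of $q$ form an orthonormal basis of the centered additive functions, so

$$R^2_{\max}=\|m\|_2^2\le1.$$

Given $n\ge2$ independent samples with mean output $\bar y$, the estimator is

$$\widehat R^2_{\max}=\frac{\widehat S}{\widehat V},\qquad \widehat S=\binom n2^{-1}\sum_{i<j}\tilde y_i\tilde y_j\,q_i^\top q_j,\qquad \widehat V=\frac1{n-1}\sum_i(y_i-\bar y)^2.$$

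We analyze it as the ratio $U/T$, where $U=\widehat S/V$ and $T=\widehat V/V$.

### 4.2 Reducing the Error to One Matrix

Both $U-R^2_{\max}$ and $T-1$ are sums of uncorrelated terms. Adding their variances gives the following bounds (Appendix A.1).

**Proposition 1** (Mean squared errors)**.** *Let $n\ge3$, and let $B$ be a symmetric matrix with $\mathbb E[r^2qq^\top]\preceq B$. Then*

$$\mathbb E\left[(U-R^2_{\max})^2\right]\le\frac{4\|B\|_{\rm op}}n+\frac{4\|B\|_F^2}{n^2},\qquad \mathbb E\left[(T-1)^2\right]\le\frac\kappa n.$$

### 4.3 Matrix Bound under Shapley Sampling

It remains to choose $B$. After passing to product measures, we bound the diagonal entries and the all-ones direction pointwise, which gives a multiple of the identity. Bessel's inequality shows that the remainder has small Frobenius norm (Appendices A.2 and A.3).

**Lemma 1** (Weighted second moment)**.** *There is a symmetric matrix $A$ such that*

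$$\mathbb E[r^2qq^\top]\preceq18H\,I+A,\qquad\|A\|_F\le2\sqrt{\kappa H}.$$

### 4.4 Error Bound and Sample Complexity

Taking $B=18H\,I+A$ in Proposition 1 and applying Chebyshev's inequality gives the main theorem (Appendix A.4).

**Theorem 1** (Error of the pairwise estimator)**.** *Draw $n$ coalitions independently from $p$. Let $\mathbb E[r^4]\le\kappa$ and $0<\tau<1$. If $n\ge8\kappa/\tau$, then with probability at least $1-\tau$,*

$$\left|\widehat R^2_{\max}-R^2_{\max}\right|\le111\,H\,\frac{\sqrt{d+n}}{\sqrt\tau\,n}+9\sqrt{\frac\kappa{n\tau}}.$$

*The same bound holds for every $n\ge2$ if the estimate is clipped to $[0,1]$ and set to $0$ when $\widehat V=0$.*

Since $H\le2\log d$ and $\sqrt\tau\ge\tau$, this implies (1). The original statement leaves the treatment of small $n$ implicit. For $n<8\kappa/\tau$, the bound (1) is at least a constant, and some convention is necessary because the denominator can degenerate (Section 5).

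Making each term at most a constant multiple of $\epsilon$ gives the sample complexity.

**Corollary 1** (Sample complexity)**.** *For $0<\epsilon<1$, error at most $\epsilon$ is achieved with probability at least $1-\tau$ using*

$$n=O\left(\frac{\sqrt d\log d}{\sqrt\tau\,\epsilon}+\frac{\log^2d+\kappa}{\tau\epsilon^2}\right)$$

*model evaluations.*

## 5 DISCUSSION

The three observations in this section are not needed for the proof.

First, the convention for small $n$ cannot be omitted. Take $d=3$, $n=2$ and $y=\mathbb 1[z_2=z_3]+\delta z_1$. With probability $1/18$, the sample consists of $(1,0,0)$ and $(0,1,1)$. On this event $\widehat V=\delta^2/2$, while $\widehat S\to-4/3$ as $\delta\to0$. The kurtosis tends to $3/2$. Thus the unclipped ratio satisfies no bound of the form (1) here when $\tau<1/18$.

Second, the logarithm improves when $\kappa$ is fixed. In Appendix A.3, using Cauchy–Schwarz in place of the two pointwise bounds gives $N_{aa}\le\sqrt{2\kappa H}$ and $\mathbb E[r^2\ell^2]\le3\sqrt{\kappa H}$, because $\mathbb E_t[(z_a-t)^4]\le t(1-t)$ and $\mathbb E[\ell^4]\le9H$. Lemma 1 therefore also holds with $6\sqrt{\kappa H}$ in place of $18H$. By Proposition 1, $O(\sqrt{d\log d})$ evaluations suffice for fixed $\kappa$, $\epsilon$ and $\tau$.

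Third, $\widehat S$ is centered at the exact mean $\mathbb E[y]$, as in the original theorem. One can instead center it at the average of $\lceil1/\tau\rceil$ additional evaluations. This replaces $r$ by $r+c$, where $|c|\le1$ with probability at least $1-\tau$. For each such $c$,

$$\mathbb E[(r+c)q]=m,\qquad\mathbb E[(r+c)^2qq^\top]\preceq2B+2I.$$

Appendix A.1 uses only this mean and second moment to analyze $U$. Hence Theorem 1 still holds, with larger constants and failure probability $2\tau$.

## 6 CONCLUSION

Sublinear estimation of additive interpretability follows from a beta integral, Bessel's inequality and a variance computation. The argument uses no formulas for sampling without replacement and no external learnability theorem, and it allows the output kurtosis to grow with the dimension.

## A PROVING THE ERROR BOUND

### A.1 Variance of the Two Statistics

We prove Proposition 1. The vectors $X_i=r_iq_i-m$ are independent and centered, with covariance $\Gamma=\mathbb E[r^2qq^\top]-mm^\top\preceq B$. Expanding the definitions gives

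$$U-R^2_{\max}=\frac2n\sum_im^\top X_i+\binom n2^{-1}\sum_{i<j}X_i^\top X_j,$$

$$T-1=\frac1n\sum_i(r_i^2-1)-\binom n2^{-1}\sum_{i<j}r_ir_j.$$

In either line, the product of two different summands has mean zero, because some sample enters it through a single centered factor. Therefore

$$\mathbb E\left[(U-R^2_{\max})^2\right]=\frac{4\,m^\top\Gamma m}n+\frac{2\operatorname{tr}(\Gamma^2)}{n(n-1)},\qquad\mathbb E\left[(T-1)^2\right]=\frac{\mathbb E[r^4]-1}n+\frac2{n(n-1)}.$$

Since $\|m\|_2\le1$ and $0\preceq\Gamma\preceq B$, we have $m^\top\Gamma m\le\|B\|_{\rm op}$ and $\operatorname{tr}(\Gamma^2)\le\operatorname{tr}(\Gamma B)\le\operatorname{tr}(B^2)$. Both claims follow for $n\ge3$. □

### A.2 Passing to Independent Features

For $0<t<1$, let $\mathbb E_t$ denote expectation when the coordinates of $z$ are independent Bernoulli$(t)$ variables. The beta integral gives

$$2H\,p(z)=\frac{(s-1)!\,(d-s-1)!}{(d-1)!}=\int_0^1t^s(1-t)^{d-s}\,\frac{dt}{t(1-t)}.$$

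Hence every function $G$ on $\{0,1\}^d$ that vanishes at $\mathbf 0$ and $\mathbf 1$ satisfies

$$2H\,\mathbb E[G]=\int_0^1\mathbb E_t[G]\,\frac{dt}{t(1-t)}.\tag{2}$$

Let $e=\mathbf 1/\sqrt d$, $P=I-ee^\top$ and $\xi=(z-t\mathbf 1)/\sqrt{t(1-t)}$. Under $\mathbb E_t$, the coordinates of $\xi$ are independent with mean $0$ and variance $1$. The vector $Pz=\sqrt{t(1-t)}\,P\xi$ vanishes at $\mathbf 0$ and $\mathbf 1$. So for any real function $F$ on $\{0,1\}^d$, (2) gives

$$2H\,\mathbb E\left[F\,(Pz)(Pz)^\top\right]=P\left(\int_0^1\mathbb E_t[F\,\xi\xi^\top]\,dt\right)P.\tag{3}$$

Taking $F=1$ shows that $P\Sigma P=P/(2H)$.

In the direction $e$, the sizes $1$ and $d-1$ have total probability at least $1/H$, and both are at distance at least $d/6$ from $d/2$. Thus $\mathrm{Var}[|z|]\ge d^2/(36H)$. By permutation symmetry, $e$ is an eigenvector of $\Sigma$. It follows that $\Sigma$ is invertible and

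$$q=\sqrt{2H}\,Pz+\ell e,\qquad\text{where}\quad\ell=\frac{|z|-d/2}{\sqrt{\mathrm{Var}[|z|]}}\quad\text{satisfies}\quad\ell^2\le9H.\tag{4}$$

### A.3 Applying Bessel's Inequality

We prove Lemma 1. Set $r(\mathbf 0)=r(\mathbf 1)=0$, which changes nothing under $p$, and define

$$N=\int_0^1\mathbb E_t[r^2\xi\xi^\top]\,dt.$$

By (3), (4) and the inequality $(u+v)(u+v)^\top\preceq2uu^\top+2vv^\top$,

$$\mathbb E[r^2qq^\top]\preceq2PNP+18H\,ee^\top.\tag{5}$$

On the diagonal, $\xi_a^2\le1/(t(1-t))$, so (2) gives $N_{aa}\le2H\,\mathbb E[r^2]=2H$.

Let $N^\circ$ be the off-diagonal part of $N$. The products $\xi_a\xi_b$ with $a<b$ are orthonormal under $\mathbb E_t$. Jensen's inequality followed by Bessel's inequality gives

$$\|N^\circ\|_F^2\le2\int_0^1\sum_{a<b}\left(\mathbb E_t[r^2\xi_a\xi_b]\right)^2dt\le2\int_0^1\mathbb E_t[r^4]\,dt\le\kappa H,$$

where the last step uses $t(1-t)\le\frac14$ and (2).

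Substituting $N\preceq2H\,I+N^\circ$ into (5), and using $P+ee^\top=I$, proves the lemma with $A=2PN^\circ P$. □

### A.4 From Mean Squared Errors to the Ratio

We prove Theorem 1. Suppose $n\ge8\kappa/\tau$, so that $n\ge3$ and $n\ge\kappa$. The matrix $B=18H\,I+A$ satisfies

$$\|B\|_{\rm op}\le18H+2\sqrt{\kappa H}\le19H+\kappa,\qquad\|B\|_F\le18H\sqrt d+2\sqrt{nH}.$$

Proposition 1 now gives

$$\sqrt{\mathbb E\left[(U-R^2_{\max})^2\right]}\le\frac{36H\sqrt d}n+13\sqrt{\frac Hn}+2\sqrt{\frac\kappa n}\le39H\frac{\sqrt{d+n}}n+2\sqrt{\frac\kappa n}=:\Delta.$$

By Chebyshev's inequality and a union bound, with probability at least $1-\tau$,

$$|U-R^2_{\max}|\le\Delta\sqrt{\frac2\tau}\qquad\text{and}\qquad|T-1|\le\sqrt{\frac{2\kappa}{n\tau}}\le\frac12.$$

On this event, since $0\le R^2_{\max}\le1$,

$$\left|\frac UT-R^2_{\max}\right|\le2|U-R^2_{\max}|+2|T-1|\le111\,H\,\frac{\sqrt{d+n}}{\sqrt\tau\,n}+9\sqrt{\frac\kappa{n\tau}}.$$

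Clipping to $[0,1]$ cannot increase this error. If instead $n<8\kappa/\tau$, the right-hand side exceeds $1$, so every estimate in $[0,1]$ satisfies the bound. □
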